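# Neuron Growth Estimation by PDE Backstepping Without Bounds on Axon Length or Growth Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An injured axon regrows at a pace set by tubulin, whose concentration along the axon is hard to measure. Demir, Koga and Krstic estimate it from the axon length and the flux at the tip, assuming bounded length and growth speed. Since the sensor travels with the tip, we ask whether an axon can outrun its observer. We treat the nonlinear model, obtaining the tip concentration from the derivative of the measured length.

For a backstepping observer with constant damping $\lambda$, unbounded growth at asymptotic speed $v$ gives the exact worst-case convergence rate $g+(\sqrt{a^2+4D\lambda}-v)_+^2/(4D)$ in the maximum norm. Here $D$, $a$, $g$ are the diffusivity, transport velocity and degradation rate. We then allow a smooth, positive, nondecreasing damping $\lambda(x)$ of at most polynomial growth. The observer beats the rate $g$ for every length history if and only if $\int_0^\infty\lambda^{-1/2}dx<\infty$. Such gains achieve any prescribed rate, with an overshoot that depends on the history only through the initial length.

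The same holds in the $\mathcal H_1$-norm under a one-sided Hölder condition on retraction. We find its sharp constant, and every nonnegative solution satisfies it. Finally, we bound the resulting sensitivity to flux noise from above and below.

## I. INTRODUCTION

Recovery from a nerve injury requires an axon to elongate, often to many times its initial length. The building material is tubulin, which is made in the soma, carried along the axon, and assembled in the growth cone. Continuum models of this process were developed in [5] and [4]. The model of [4] couples a parabolic PDE on a moving interval with two ODEs.

Boundary control of that model began in [2], using the backstepping method of [6], [7]. Demir, Koga and Krstic [1] added an observer for the linearized model. They assume a length bound $\bar l$ and a speed bound $\bar v$, and their Lyapunov argument needs $\bar v\le D/(8\bar l)$. To our knowledge, later work such as [3] also keeps the length in a bounded range, as do the moving-boundary observers in [8], [9]. Stabilization of the heat equation on an interval expanding by a prescribed law is studied in [10].

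In [1] the sensor moves away from the region whose state it must reconstruct. It is therefore natural to ask whether the two assumptions reflect a real obstruction. We show that the estimation error is comparable to the probability that a diffusing particle has not yet caught the tip. The observer gain determines the drift of this particle.

With constant damping the drift is bounded, and a fast axon escapes. With damping that increases quickly enough in space, the particle reaches infinity in finite time, and no axon escapes. This gives an observer with the architecture of [1], scheduled only on the current length, that needs neither assumption. We also determine which short-time retractions the $\mathcal H_1$-norm tolerates, and what such uniform convergence costs in sensitivity to noise.

Several ingredients are classical. The particle is a Doob transform, and the integral condition is a form of Feller's explosion test [13]. The same threshold is familiar from intrinsic ultracontractivity [14]. Identity (17) below is the transmutation property of Volterra kernels [15]. Diffusion behind a receding boundary is studied in [11], [12], and exponents at square-root boundaries in [16]. Our contribution is the link between these objects and the observer error, the length-independent kernel bounds behind it, and the resulting sharp criteria.

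Section II recalls the model. Section III gives the observer and its convergence rates. Section IV treats the $\mathcal H_1$-norm and Section V treats noise. Section VI gives an example, and Section VII concludes.

## II. MODELING OF AXON GROWTH

Let $l(t)$ be the axon length, $c(x,t)$ the tubulin concentration, $c_{\rm c}(t)$ its value in the cone, and $q_{\rm s}(t)$ the input. The model of [4], in the form used in [1], is

$$c_t=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\tag{1}$$

$$c_x(0,t)=-q_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\tag{2}$$

$$l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\tag{3}$$

$$\dot l=r_{\rm g}(c_{\rm c}-c_\infty).\tag{4}$$

All constants are positive. The measurements are $y_1(t)=c_x(l(t),t)$ and $y_2(t)=l(t)$, which are exact except in Section V.

Fix $l_0>0$. A *length history* is a positive function $l\in C^2([0,\infty))$ with $l(0)=l_0$. Our upper estimates are causal, so they apply to every classical solution of (1)–(4) for as long as it exists.

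**Estimation Design Task:** Find an observer gain, depending only on $x$ and the current length, that gives a prescribed exponential rate for all length histories.

The model itself does not limit growth.

**Lemma 1.** *For every continuous $v_-:[0,\infty)\to\mathbb R$, some input and initial profile give a positive solution of (1)–(4) with $l(0)=l_0$ and $\dot l\ge v_-$. Every constant speed $\dot l=v>0$ is also realized by a positive solution.*

*Proof.* Given $v(t)$, put $l=l_0+\int_0^tv$, $c_{\rm c}=c_\infty+v/r_{\rm g}$ and $c(x,t)=\zeta(l(t)-x,t)$. Define $q_{\rm s}$ by (2). The model becomes

$$D\zeta_{yy}=\zeta_t+(v-a)\zeta_y+g\zeta,\qquad \zeta(0,t)=c_{\rm c},$$

$$D\zeta_y(0,t)=l_{\rm c}\dot c_{\rm c}+(v-a+gl_{\rm c})c_{\rm c}+\tilde r_{\rm g}l_{\rm c}v/r_{\rm g}.$$

Take $v=v_0+\sum_{n\ge1}(t/n)^{k_n}$, with $v_0\ge a$ and integers $k_n\ge n$ so large that $v\ge v_-$. This function is entire. With $J=\int_0^y$, the problem reads

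$$\zeta=\zeta^0+D^{-1}\big[J^2(\partial_t+g)+(v-a)J\big]\zeta,$$

where $\zeta^0$ is entire.

The $n$th term of the Neumann series consists of $2^n$ products. A product with $k\le n$ factors $\partial_t+g$ contains $n+k$ integrations. On $|y|,|t|\le R$, Cauchy's estimates bound it by $A_R^{n+1}k^k/(n+k)!\le A_R^{n+1}e^n/n!$. Hence there is an entire solution $\zeta=\sum\zeta_n(t)y^n$, and

$$D(n+2)(n+1)\zeta_{n+2}=\dot\zeta_n+g\zeta_n+(n+1)(v-a)\zeta_{n+1}.$$

By induction every $\zeta_n$ has nonnegative Taylor coefficients. Thus $\zeta\ge c_{\rm c}>0$ for $y,t\ge0$.

For constant $v>0$, take $\zeta$ independent of $t$. Then $D\zeta'+(a-v)\zeta$ is positive at $y=0$ and has derivative $g\zeta$. It would be nonpositive at a first zero of $\zeta$, so $\zeta>0$. ∎

## III. STATE ESTIMATION DESIGN

We first state our only standing assumption, which concerns the design parameters.

**Assumption 1.** *The damping $\lambda\in C^2([0,\infty))$ is positive, nondecreasing, and bounded by a polynomial. The constant $\gamma$ satisfies $\gamma\ge a/(2D)$.*

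The observer is

$$\begin{aligned}
\hat c_t&=D\hat c_{xx}-a\hat c_x-g\hat c+DP(x,l)\big(\hat c_x(l,t)-y_1\big),\\
\hat c_x(0,t)&=-q_{\rm s},\qquad \hat c(l,t)=c_\infty+\dot y_2/r_{\rm g},
\end{aligned}\tag{5}$$

where the kernel solves, on $0\le x\le y$,

$$\begin{gathered}
D(P_{yy}-P_{xx})+a(P_x+P_y)=\lambda(y)P,\\
P(x,x)=\gamma+\frac1{2D}\int_0^x\lambda,\qquad P_x(0,y)=0.
\end{gathered}\tag{6}$$

Without any linearization, the error $\tilde u=c-\hat c$ satisfies

$$\begin{aligned}
\tilde u_t&=D\tilde u_{xx}-a\tilde u_x-g\tilde u+DP(x,l)\tilde u_x(l,t),\\
\tilde u_x(0,t)&=0,\qquad \tilde u(l,t)=0.
\end{aligned}\tag{7}$$

For constant $\lambda$, this is the error system of [1] with zero ODE error. The kernel equation there is printed with $-aP_y$. Section III-A confirms the sign in (6).

For a given history, define the worst-case error

$$\mathcal E(t)=\sup\{\|\tilde u(\cdot,t)\|_\infty:\ \|\tilde u_0\|_\infty\le1\}.$$

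Without output injection, the maximum principle already gives $\mathcal E(t)\le e^{-gt}$. The rate $g$ is therefore the one to beat.

Set

$$\alpha=\frac a{2D},\qquad \sigma=\gamma-\alpha\ge0,\qquad V=\alpha^2+\frac\lambda D,\qquad \beta=\sqrt{V(0)}>\alpha,$$

and let $h$ solve $h''=Vh$, $h(0)=1$, $h'(0)=\sigma$. With the drift $b=2Dh'/h$, let

$$\rho_t=(D\rho_x-b\rho)_x,\quad (D\rho_x-b\rho)(0,t)=0,\quad \rho(l,t)=0,\quad \rho(x,0)=1/l_0.\tag{8}$$

Put $\Pi(t)=\int_0^{l(t)}\rho\,dx$, and $\Pi=1$ for $t<0$. This nonincreasing function is the probability that a particle with drift $b$, reflected at the soma, has not met the tip by time $t$. The proofs use only (8).

**Theorem 1.** *Let Assumption 1 hold and fix $\tau>0$. The constants below depend only on the plant constants, the design, $l_0$ and $\tau$.*

*(a) There is $C$ such that, for every length history and all $t\ge0$,*

$$C^{-1}e^{-gt}\,\Pi(t)\le\mathcal E(t)\le Ce^{-gt}\,\Pi(t-\tau).\tag{9}$$

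*(b) Suppose that*

$$\int_0^\infty\frac{dx}{\sqrt{\lambda(x)}}<\infty.\tag{10}$$

*Let $\mu\ge\lambda(0)+a^2/(4D)$ be the lowest eigenvalue of $D(-\partial_x^2+V)$ on $(0,\infty)$ with boundary condition $\psi'(0)=\sigma\psi(0)$. There is $M$ such that*

$$\mathcal E(t)\le Me^{-(g+\mu)t}\quad\text{for every length history and all }t\ge0.\tag{11}$$

*Along some positive solution of (1)–(4), also $\mathcal E(t)\ge M^{-1}e^{-(g+\mu)t}$ for all $t\ge 0$.*

*(c) If (10) fails, there are $\varepsilon>0$ and a positive solution of (1)–(4) along which $\mathcal E(t)\ge\varepsilon e^{-gt}$ for all $t\ge0$.*

Constant damping falls under (c), and its loss of performance can be computed exactly.

**Theorem 2.** *Let Assumption 1 hold with constant $\lambda$, and put $v_*=\sqrt{a^2+4D\lambda}$. If $l(t)\to\infty$ and $l(t)/t\to v\in[0,\infty]$, then*

$$\lim_{t\to\infty}-\frac1t\ln\mathcal E(t)=g+\frac{(v_*-v)_+^2}{4D}.\tag{12}$$

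The rest of this section proves both theorems. Multiplying the error by $e^{gt}$ and using $Dt$ as time, we assume **$D=1$ and $g=0$ in all remaining proofs**. This leaves $\alpha,V,h,P$ unchanged. The letter $C$ denotes constants independent of the history and of time.

### A. Backstepping transformation and target system

Consider the transformation

$$\tilde u(x,t)=w(x,t)+\int_x^{l(t)}P(x,y)w(y,t)\,dy\tag{13}$$

and the target system

$$w_t=w_{xx}-2\alpha w_x-\lambda(x)w,\qquad w_x(0,t)=\gamma w(0,t),\qquad w(l,t)=0.\tag{14}$$

Since $w(l,t)=0$, differentiating (13) produces no term in $\dot l$. Two integrations by parts give

$$\begin{aligned}
\tilde u_t-\tilde u_{xx}+2\alpha\tilde u_x={}&P(x,l)w_x(l,t)+\Big(2\tfrac d{dx}P(x,x)-\lambda(x)\Big)w\\
&+\int_x^l\big(P_{yy}-P_{xx}+2\alpha(P_x+P_y)-\lambda(y)P\big)w\,dy.
\end{aligned}$$

Moreover, $\tilde u_x(l,t)=w_x(l,t)$ and $\tilde u_x(0,t)=w_x(0,t)-\gamma w(0,t)$. By (6), the invertible Volterra map (13) carries (14) to (7).

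We use standard linear parabolic theory [17]. For bounded initial data, (14) has a unique bounded weak solution. It is classical for $t>0$ and obeys the comparison principle. Nonnegative nonzero data give a solution that is positive on $[0,l(t))$ for $t>0$.

The function $W=e^{-\alpha x}w$ solves $W_t=W_{xx}-VW$ with $W_x(0,t)=\sigma W(0,t)$. Write $j(t)=-w_x(l(t),t)$. If $w\ge0$, then $j\ge0$, and integration by parts gives, for $\theta\ge0$,

$$\frac d{dt}\int_0^l\cosh(\theta x)W\,dx+\cosh(\theta l)e^{-\alpha l}j\le(\theta^2-\beta^2)\int_0^l\cosh(\theta x)W\,dx.\tag{15}$$

### B. Kernel PDE analysis by successive approximations

The usual kernel bounds are too crude on an unbounded range of lengths. We need bounds that are exact up to a constant factor. Put $\varphi(y)=e^{-\alpha y}h(y)$.

**Lemma 2.** *Problem (6) has a $C^2$ solution such that, for $0\le x\le y<\infty$,*

$$0\le P(x,y)\le C\varphi(y),\qquad e^{-2\alpha y}+\int_0^ye^{-2\alpha x}P(x,y)\,dx=\varphi(y).\tag{16}$$

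*Under (10), also $\|P(\cdot,y)\|_{\mathcal H_1(0,y)}\le C\varphi(y)$.*

*Proof. Step 1: construction.* Let $\Lambda(y)=\int_0^y\lambda$ and $k=\sigma+\Lambda/2$. Consider

$$K_{yy}-K_{xx}=\lambda(y)K\quad(|x|<y),\qquad K(\pm y,y)=k(y).$$

Extend functions by zero to $|x|>y$, and let $U_r=\frac12\mathbf 1_{(-r,r)}$. D'Alembert's formula turns this problem into

$$K(\cdot,y)=K_0(\cdot,y)+\int_0^y\lambda(z)\,U_{y-z}*K(\cdot,z)\,dz,$$

where $K_0=\sigma+\frac12\Lambda(\frac{y+x}2)+\frac12\Lambda(\frac{y-x}2)$ for $|x|\le y$. Successive approximations converge locally uniformly, as in [6]. The solution is nonnegative, even in $x$, and $C^2$ on $|x|\le y$.

For $\theta>0$, define

$$h_\theta(y)=\cosh\theta y+\int_0^yK(x,y)\cosh\theta x\,dx.\tag{17}$$

Integrating the equation for $K$ against $e^{\theta x}/2$ gives

$$h_\theta(y)=\cosh\theta y+\sigma\frac{\sinh\theta y}\theta+\int_0^y\lambda(z)\frac{\sinh\theta(y-z)}\theta h_\theta(z)\,dz.$$

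Thus $h_\theta''=(\theta^2+\lambda)h_\theta$, $h_\theta(0)=1$ and $h_\theta'(0)=\sigma$. In particular, $h_\alpha=h$.

Now set

$$P(x,y)=\alpha+e^{\alpha(x-y)}K(x,y)+\alpha\int_x^ye^{\alpha(r-y)}K(r,y)\,dr\ \ge0.\tag{18}$$

For $R=e^{\alpha y}P$, the PDE in (6) reads $R_{yy}=R_{xx}-2\alpha R_x+V(y)R$. From (18), $R_x=e^{\alpha x}K_x$. Differentiating twice in $y$, using the equation for $K$, and integrating by parts twice gives

$$R_{yy}=e^{\alpha x}(K_{xx}-\alpha K_x)+V(y)R+\alpha e^{\alpha y}(2k'-\lambda).$$

The last term vanishes, so the PDE holds. The boundary conditions follow from $K_x(0,y)=0$ and $P(y,y)=\alpha+k(y)$. Integrating (18) against $e^{-2\alpha x}$ and using (17) gives the identity in (16).

*Step 2: a Volterra estimate.* The solution of $u''-Vu=f$ with zero initial data is $\int_0^ys(y,z)f(z)\,dz$, where $s(y,z)=h(y)h(z)\int_z^yh^{-2}$. Since $h'\ge0$ and $V$ is nondecreasing, $h(\xi)\ge h(z)\cosh(\sqrt{V(z)}(\xi-z))$ for $\xi\ge z$. Therefore

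$$0\le s(y,z)\le\frac{h(y)}{h(z)\sqrt{V(z)}}.\tag{19}$$

Let $f\ge0$ be a polynomial times $e^{\alpha y}$, and let a locally bounded $N$ satisfy

$$N(y)\le f(y)+\int_0^y\lambda(z)\frac{\sinh\alpha(y-z)}\alpha N(z)\,dz.\tag{20}$$

Comparison with the corresponding equality gives $N\le f+\int_0^ys(y,z)\lambda f\,dz$. Because $h\ge\cosh\beta y$ and $\beta>\alpha$, the ratio $f/h$ is bounded and $\lambda f/h$ is integrable. By (19), $N\le Ch$.

*Step 3: the bounds.* For the norm $\|e^{\alpha x}\cdot\|_{L^p(\mathbb R)}$, convolution with $U_r$ has operator norm at most $\sinh(\alpha r)/\alpha$. Hence $N(y)=\sup_xe^{\alpha x}K(x,y)$ satisfies (20), and the middle term of (18) is at most $C\varphi(y)$. By (17), the other two terms sum to at most $2\alpha\varphi(y)$. This proves (16).

The classical derivative $K_x$, extended by zero, satisfies the same integral equation as $K$, with $K_0$ replaced by

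$$\partial_xK_0+\int_0^y\lambda(z)k(z)\big[U_{y-z}(x+z)-U_{y-z}(x-z)\big]dz\qquad(|x|<y).$$

This term is bounded by a polynomial in $y$. So $N(y)=\|e^{\alpha x}K_x(\cdot,y)\|_2$ satisfies (20), and $\|P_x(\cdot,y)\|_2\le C\varphi(y)$.

Finally, (17) and (18) give

$$\int_0^yP\,dx=e^{-\alpha y}\Big[\alpha ye^{\alpha y}+\int_0^y(1+\alpha r)e^{\alpha r}K\,dr\Big]\le2e^{-\alpha y}h_{2\alpha}(y).$$

We have $h_{2\alpha}=h+3\alpha^2\int_0^ys(y,z)h_{2\alpha}(z)\,dz$. By (19) and Gronwall's inequality, $h_{2\alpha}/h\le\exp(3\alpha^2\int_0^\infty V^{-1/2})$, which is finite under (10). Then $\|P(\cdot,y)\|_2^2\le\|P(\cdot,y)\|_1\|P(\cdot,y)\|_\infty\le C\varphi(y)^2$. ∎

### C. Direct backstepping transformation

The inverse of (13) is $w=\tilde u-\int_x^lQ(x,y)\tilde u\,dy$, where $Q$ is the $C^2$ resolvent kernel of $P$. Write $Q=e^{\alpha(x-y)}S$. The computation of Section III-A, with the two systems exchanged, gives

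$$S_{yy}-S_{xx}+\lambda(x)S=0,\qquad S_x(0,y)=\sigma S(0,y),\qquad S(y,y)=P(y,y).$$

The energy $E(y)=\int_0^y(S_x^2+S_y^2+\lambda S^2)\,dx+\sigma S(0,y)^2$ satisfies

$$E'(y)=\lambda(y)^2/4+\lambda(y)P(y,y)^2.$$

Thus $|Q(x,y)|\le P(y,y)+\sqrt{yE(y)}$ is bounded by a polynomial in $y$. In particular, $\|w_0\|_\infty\le C\|\tilde u_0\|_\infty$.

### D. Stability analysis of the observer error system

*Proof of Theorem 1(a).* Let $W^+$ be the solution with initial data $1/(l_0h)$. Since $(hW^+)_x-b\,hW^+=hW^+_x-h'W^+$, the function $hW^+$ solves (8). Hence $\Pi=\int_0^lhW^+dx$.

Let $\|\tilde u_0\|_\infty\le1$. By comparison, $|W|\le CW^+$. Then (16) gives

$$\Big|\int_x^lPw\,dy\Big|\le C\int_0^l\varphi|w|\,dy\le C\Pi(t).$$

For $t\le\tau$, the maximum principle gives $|w|\le C$. For $t>\tau$, compare $W^+$ with $e^{-\alpha^2\tau}$ times the Neumann heat flow on the half-line, started from $W^+(\cdot,t-\tau)$. Using $\alpha z-z^2/(4\tau)\le\alpha^2\tau$ and $e^{\alpha y}\le2h(y)$, we get

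$$e^{\alpha x}W^+(x,t)\le\frac1{\sqrt{\pi\tau}}\int e^{\alpha y}W^+(y,t-\tau)\,dy\le\frac{2\,\Pi(t-\tau)}{\sqrt{\pi\tau}}.$$

This proves the upper bound.

For the lower bound, take $w=e^{\alpha x}W^+$. The initial error is bounded and independent of the history. By Fubini's theorem and (16),

$$\Pi(t)=\int_0^l\varphi w\,dy=\int_0^le^{-2\alpha x}\tilde u\,dx\le\frac{\|\tilde u(\cdot,t)\|_\infty}{2\alpha}.\qquad∎$$

The next lemma shows when the tip escapes.

**Lemma 3.** *Let $f>0$ solve $f''=(V-m)f$ with $f'(0)=\sigma f(0)$, where $m$ is a constant. Suppose $F\in C^2([0,\infty))$ satisfies $F'(0)=0$, $F'>0$ on $(0,\infty)$, $F(\infty)=\infty$, and*

$$F''+F'^2+2(f'/f)F'\le\Gamma$$

*for a constant $\Gamma>0$. Then there are $\varepsilon>0$ and a positive solution of the plant along which $\int_0^lfW^+dx\ge\varepsilon e^{-mt}$ for all $t\ge 0$.*

*Proof.* The function $F^{-1}(F(l_0)+\Gamma t)$ is $C^1$ on $[0,\infty)$. By Lemma 1, some positive solution has $F(l(t))\ge F(l_0)+\Gamma t$.

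The function $\varrho=e^{mt}fW^+$ satisfies the PDE and boundary conditions in (8) with drift $2f'/f$. Let $\Psi=1-\exp(F(x)-F(l_0)-\Gamma t)$. Then $\Psi_x(0,t)=0$, $\Psi(l,t)\le0$ and $\varrho_x(l,t)\le0$, so

$$\frac d{dt}\int_0^l\Psi\varrho\,dx=\int_0^l\Big(\Psi_t+\Psi_{xx}+\frac{2f'}f\Psi_x\Big)\varrho\,dx+\Psi(l,t)\varrho_x(l,t)\ge0.$$

Since $\Psi\le1$, and $\Psi(x,0)>0$ for $x<l_0$, the claim follows. ∎

*Proof of Theorem 1(b).* Under (10), $V\to\infty$. So the lowest eigenvalue $\mu\ge V(0)$ exists and has a positive decaying eigenfunction $\psi$ with $\psi(0)=1$. Comparison gives

$$W^+\le Ce^{-\mu t}\psi.\tag{21}$$

By (9), it suffices to show that $\int_0^\infty h\psi<\infty$.

If $V(x)>\mu$, the maximum principle on $[x,\infty)$ gives $\psi(\xi)\le\psi(x)e^{-\sqrt{V(x)-\mu}\,(\xi-x)}$. Hence $-\psi'/\psi\ge\sqrt{V-\mu}$ for large $x$.

The Wronskian $\omega=h'\psi-h\psi'$ satisfies $\omega(0)=0$ and $\omega'=\mu h\psi$. For large $x$,

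$$\frac{\omega'}\omega=\frac\mu{h'/h-\psi'/\psi}\le\frac\mu{\sqrt{V-\mu}}.$$

The right side is integrable at infinity by (10). Thus $\omega$ is bounded and $\int_0^\infty h\psi=\omega(\infty)/\mu<\infty$. This proves (11).

For sharpness, note that $\psi'/\psi$ is bounded above. Apply Lemma 3 with $f=\psi$, $m=\mu$ and $F=\ln\cosh x$. Since $\omega\ge0$, we have $h\ge\psi$, so $\Pi(t)\ge\varepsilon e^{-\mu t}$. Now use (9). ∎

*Proof of Theorem 1(c).* The ratio $r=h'/h$ solves $r'=V-r^2$ with $r(0)=\sigma$. As $V$ is nondecreasing, $0\le r\le\max\{\sigma,\sqrt V\}$. Let

$$F(x)=\int_0^x\frac{\tanh y}{\sqrt{V(y)}}\,dy.$$

This function is unbounded because (10) fails. Each of $F''$, $F'^2$ and $rF'$ is bounded above. Lemma 3 with $f=h$ and $m=0$ gives $\Pi\ge\varepsilon$, and (9) finishes the proof. ∎

*Proof of Theorem 2.* Here $V=\beta^2$, $v_*=2\beta$, and $\frac12e^{\beta x}\le h\le Ce^{\beta x}$. By (9), it suffices to find the exponent of $\Pi$.

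If $v\ge2\beta$, the required upper bound is $\Pi\le1$. If $v<2\beta$, use (15) with $\theta=v/2$:

$$\Pi(t)\le Ce^{(\beta-\theta)l(t)}\int_0^l\cosh(\theta x)W^+dx\le Ce^{(\beta-\theta)l(t)+(\theta^2-\beta^2)t}=e^{-(\beta-v/2)^2t+o(t)}.$$

For the lower bound, take $0\le v'<v$, or $v'=0$ if $v=0$, and fix $R>0$. Choose $t_0>0$ so that $l(t)>R+v'(t-t_0)$ for $t\ge t_0$. With $\xi=x-v'(t-t_0)$, the function

$$\exp\Big(-\frac{v'\xi}2-\Big(\beta^2+\frac{v'^2}4+\frac{\pi^2}{R^2}\Big)t\Big)\sin\frac{\pi\xi}R$$

solves $W_t=W_{xx}-\beta^2W$ in the strip $0<\xi<R$ and vanishes on its sides. A small positive multiple lies below $W^+$ at $t_0$, and hence at all later times. Integrating against $h$ gives

$$\liminf_{t\to\infty}t^{-1}\ln\Pi(t)\ge-(\beta-v'/2)^2-\pi^2/R^2.$$

Let $R\to\infty$ and $v'\to\min\{v,2\beta\}$. ∎

## IV. CONVERGENCE IN THE $\mathcal H_1$-NORM

The norm used in [1] is $\|f\|_{\mathcal H_1}^2=\|f\|_2^2+\|f_x\|_2^2$. For this norm, a trace of the speed assumption survives. It restricts only retraction.

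**Assumption 2.** *There are $\kappa,\tau_0>0$ such that*

$$l(s)-l(t)\le\kappa\sqrt{D(t-s)}\qquad\text{whenever }0\le t-s\le\tau_0.$$

For $0<\nu<1$, $d\in\mathbb R$ and $r>0$, define

$$B_\nu(d,r)=\int_0^\infty\big(1-e^{-\xi d-\xi^2r}\big)\xi^{-1-\nu}d\xi.$$

This function is strictly increasing in $d$ and satisfies

$$\partial_rB_\nu+\partial_d^2B_\nu=0,\qquad B_\nu(zd,z^2r)=z^\nu B_\nu(d,r)\quad(z>0).$$

For $d\ge0$, it decreases to $C_\nu d^\nu$ as $r\downarrow0$, with $C_\nu>0$. It tends to $-\infty$ as $d\to-\infty$. Let $\kappa_*\approx1.08$ be the unique root of $B_{1/2}(-\kappa_*,1)=0$.

**Theorem 3.** *Let Assumption 1 hold, and consider initial errors in $\mathcal H_1$ with $\tilde u_0(l_0)=0$.*

*(a) Let Assumption 2 hold with $\kappa<\kappa_*$. Suppose either that (10) holds, with $\mu$ as in Theorem 1, or that $l\le\bar l$, with $\mu=\lambda(0)+a^2/(4D)$. Then*

$$\|\tilde u(\cdot,t)\|_{\mathcal H_1}\le Me^{-(g+\mu)t}\|\tilde u_0\|_{\mathcal H_1}.\tag{22}$$

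*The constant $M$ depends on the history only through $l_0,\kappa,\tau_0$ and, in the second case, $\bar l$.*

*(b) If $\kappa\ge\kappa_*$, no bound of the form (22) holds uniformly over the histories satisfying Assumption 2, even over those with values in $[l_0/2,l_0]$.*

If $c_{\rm c}\ge0$, then (4) gives $\dot l\ge-r_{\rm g}c_\infty$. Assumption 2 then holds for any $\kappa>0$, with $\tau_0=\kappa^2D/(r_{\rm g}c_\infty)^2$. **Under (10), estimate (22) therefore holds along every nonnegative solution of the nonlinear model, whatever the input.** Part (b) concerns (7) with an externally prescribed length.

### A. The flux through a retracting tip

**Lemma 4.** *Let Assumption 2 hold with $\kappa<\kappa_*$. There are $\tau_1\in(0,1]$ and $C$, depending only on $\alpha,\kappa,\tau_0$, with the following property. If $|w_0(x)|\le N(l_0-x)^\vartheta$ with $\vartheta\in\{0,\frac12\}$, then*

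$$\int_0^T(T-s)^{-3/4}|j(s)|\,ds\le CNT^{\vartheta/2-1/4},\qquad0<T\le\tau_1.$$

*Proof.* Replacing $w_0$ by $|w_0|$ can only increase $|w|$ and $|j|$, so assume $w\ge0$. Fix $\kappa'\in(\kappa,\kappa_*)$ and $\tau_1\le\min\{1,\tau_0\}$ with $\kappa+2\alpha\sqrt{\tau_1}\le\kappa'$. By continuity, $B_\nu(-\kappa',1)>0$ for some $\nu\in(\frac12,1)$. The properties of $B_\nu$ listed above give

$$B_\nu(d,r)\ge C^{-1}(|d|+\sqrt r)^\nu\qquad\text{for }d\ge-\kappa'\sqrt r.$$

Fix $s\in(0,\tau_1]$. For $0\le t<s$, set $d=l(s)-x-2\alpha(s-t)$. Assumption 2 gives $d\ge-\kappa'\sqrt{s-t}$ whenever $x\le l(t)$. Thus $B_\nu(d,s-t)$ is positive, decreases in $x$, and solves $u_t=u_{xx}-2\alpha u_x$. It is therefore a supersolution of (14).

At $t=0$ we have $l_0-x\le|d|+\kappa'\sqrt s$, so $w_0\le CNs^{(\vartheta-\nu)/2}B_\nu(d,s)$. Comparing and letting $t\uparrow s$ gives

$$w(x,s)\le CNs^{(\vartheta-\nu)/2}(l(s)-x)^\nu.\tag{23}$$

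Next apply (15) on $[s,s+r]\subset[0,\tau_1]$ with $\theta=\alpha+r^{-1/2}$. On this interval $l\ge l(s)-\kappa\sqrt r$, and $\theta^2r\le(\alpha+1)^2$. Hence

$$\int_s^{s+r}j\,dt\le C\int_0^{l(s)}e^{-(l(s)-x)/\sqrt r}\,w(x,s)\,dx.\tag{24}$$

With $s=0$ and $r=T/2$, this shows that $[0,T/2]$ contributes at most $CNT^{\vartheta/2-1/4}$ to the integral in the lemma.

Split $[T/2,T)$ into the intervals $[T-2r,T-r]$ with $r=2^{-n}T$, $n\ge2$. By (23) and (24), each contributes at most $CNT^{(\vartheta-\nu)/2}r^{\nu/2-1/4}$. Since $\nu>\frac12$, the sum converges and has the required size. ∎

### B. Stability analysis

*Proof of Theorem 3(a).* Under (10), we have (21), and $\psi$ decays faster than any exponential. If $l\le\bar l$, compare $W$ with a multiple of $e^{-\beta^2t}$. In either case,

$$e^x|w(x,t)|+\int_0^l\varphi|w|\,dy\le Ce^{-\mu t}\|\tilde u_0\|_\infty.\tag{25}$$

The bound $\|P(\cdot,y)\|_{\mathcal H_1}\le C\varphi(y)$ holds by Lemma 2 in the first case and by compactness in the second. Since $\tilde u_x=w_x-P(x,x)w+\int_x^lP_xw\,dy$, Minkowski's inequality yields

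$$\|\tilde u\|_{\mathcal H_1}\le\|w_x\|_2+Ce^{-\mu t}\|\tilde u_0\|_\infty.\tag{26}$$

Extended by zero, $w$ solves the following Neumann problem on the half-line in the weak sense:

$$w_t-w_{xx}=-2\alpha w_x-\lambda w-\gamma w(0,t)\delta_0-j(t)\delta_{l(t)}.$$

The Neumann heat semigroup $G(t)$ satisfies

$$\|\partial_xG(t)f\|_2\le\min\{\|f'\|_2,\ Ct^{-1/2}\|f\|_2\},\qquad\|\partial_xG(t)\delta_y\|_2\le Ct^{-3/4}.$$

Suppose $|w|\le Ne^{-x}$ for $t\in[0,\tau_1]$. Set $\vartheta=\frac12$ if, in addition, $w_0(l_0)=0$ and $\|w_0'\|_2\le N$. Otherwise set $\vartheta=0$. In both cases Lemma 4 applies, and $\|\lambda w\|_2\le CN$. Duhamel's formula gives

$$\|w_x(t)\|_2\le CNt^{\vartheta-1/2}+C\int_0^t(t-s)^{-1/2}\|w_x(s)\|_2\,ds,\qquad t\le\tau_1.$$

The function $\|w_x(\cdot)\|_2$ is integrable, since $w$ is a weak solution. The singular Gronwall lemma [18, Lemma 7.1.1] removes the integral term at the cost of a larger constant. Thus $\|w_x(t)\|_2\le CNt^{\vartheta-1/2}$, with $C$ independent of the starting length.

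For $t\le\tau_1$, use $\vartheta=\frac12$ and $N=C\|\tilde u_0\|_{\mathcal H_1}$. For $t>\tau_1$, restart at $t-\tau_1$ with $\vartheta=0$ and take $N$ from (25). Together with (26), this proves (22). Using $\vartheta=0$ throughout also gives

$$\|\tilde u(\cdot,t)\|_{\mathcal H_1}\le C(1+t^{-1/2})e^{-\mu t}\|\tilde u_0\|_\infty\tag{27}$$

for all bounded initial errors. ∎

*Proof of Theorem 3(b).* Choose $T$ so small that $l_1=l_0-\kappa_*\sqrt T$ exceeds both $l_0/2$ and $2\alpha T$. For $t<T$, let

$$l(t)=l_1+\kappa_*\sqrt{T-t},\qquad w_0(x)=l_0-x.$$

For each $t'<T$, cutting off $\dot l$ smoothly after $t'$ gives a history in $[l_0/2,l_0]$ that satisfies Assumption 2. So it suffices to show that $\|\tilde u_x(t)\|_2\to\infty$ as $t\uparrow T$.

On the region $T/2\le t<T$, $0\le x\le l(t)-2\alpha(T-t)$, define

$$\underline w=e^{-\lambda(l_0)t}B_{1/2}\big(l_1-x-2\alpha(T-t),\,T-t\big).$$

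This is a bounded nonnegative subsolution of the PDE in (14), and it vanishes on the right boundary of the region.

The solution $w$ has a positive lower bound on the bottom of the region. It also has one on $x=0$, by comparison with the problem on the fixed interval $(0,l_1)$. Hence $w\ge\varepsilon\underline w$ for some $\varepsilon>0$. Since $P\ge0$, we have $\tilde u\ge w$, and so

$$\liminf_{t\uparrow T}\tilde u(x,t)\ge\varepsilon'\sqrt{l_1-x}\qquad(0\le x<l_1).$$

Hardy's inequality gives $4\|\tilde u_x\|_2^2\ge\int_0^l\tilde u^2(l-x)^{-2}dx$. By Fatou's lemma, the right side tends to infinity. ∎

The result also improves the observer theorem of [1] in its own setting.

**Corollary 1.** *Let Assumption 1 hold. As in [1], replace the tip condition in (7) by $\tilde u(l,t)=H^\top\tilde X$, where $\dot{\tilde X}=A_{\rm o}\tilde X$ and $A_{\rm o}$ is Hurwitz. For compatible initial data, $\|\tilde u\|_{\mathcal H_1}+|\tilde X|$ decays exponentially, uniformly over all histories with $l\le\bar l$ that satisfy Assumption 2 with given $\kappa<\kappa_*$ and $\tau_0$. In particular, any finite speed bound suffices.*

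*Proof.* Let $\eta=H^\top\tilde X$. In the original variables, $\tilde u-\eta$ solves (7) with the exponentially decaying source $-(\dot\eta+g\eta)$. The constants in (22) and (27) are uniform over starting lengths in $(0,\bar l]$. Apply Duhamel's formula. ∎

## V. SENSITIVITY TO MEASUREMENT NOISE

The gains in Theorem 1(b) grow quickly with the length. We now show that any gain achieving (11) is very sensitive to noise.

Replace $y_1$ by $y_1+n(t)$, keeping the length exact. Let $\mathcal N(L)$ be the supremum of $\|\tilde u(\cdot,t)\|_\infty/\|n\|_{L^1(0,t)}$ over all times, noises and histories bounded by $L$, with $\tilde u_0=0$.

**Theorem 4.** *(a) Replace $DP(x,l(t))$ in (5) by any gain $p(x,t)$, possibly depending on the length history. Suppose the error system is well posed and satisfies (11) for some $M,\mu>0$. Then $\ln\mathcal N(L)\ge\varepsilon L^2$ for some $\varepsilon>0$ and all large $L$.*

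*(b) Under Assumption 1, the observer (5) has $\ln\mathcal N(L)\le C(1+L\sqrt{\lambda(L)})$.*

For example, take $\lambda(x)=\lambda_0(1+x/x_0)^2\ln^{2+2\delta}(e+x/x_0)$ with $\lambda_0,x_0,\delta>0$. It satisfies (10) and gives $\ln\mathcal N(L)=O(L^2\ln^{1+\delta}L)$. This exponent is within a factor $O(\ln^{1+\delta}L)$ of the lower bound.

*Proof.* (a) Let $z$ solve (7) without output injection. Take smooth data $z_0\ge0$, supported in $[0,l_0/2]$, with $\int e^{-2\alpha x}z_0\,dx=1$. Choose the noise $n=-z_x(l,t)\ge0$. It cancels the injection, so $z$ also solves the noisy error system.

Let $z^\circ$ be the noise-free error from $z_0$. By linearity, $z-z^\circ$ is the response to $n$ from zero data. By (11), we can fix $T$ with $\|z^\circ(T)\|_\infty\le\alpha/2$ for all histories. On $[0,T]$, the normalization $g=0$ changes all quantities by bounded factors only.

For $\chi_\theta=e^{-\alpha x}(\cosh\theta x-\frac\alpha\theta\sinh\theta x)$, integration by parts gives

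$$\frac d{dt}\int_0^l\chi_\theta z\,dx+\chi_\theta(l)\,n=(\theta^2-\alpha^2)\int_0^l\chi_\theta z\,dx.$$

Taking $\theta=\alpha$ shows that $\|z(T)\|_\infty\ge2\alpha(1-\int_0^Tn)$. For $\theta\ge2\alpha$, we have $\frac14e^{(\theta-\alpha)x}\le\chi_\theta\le e^{(\theta-\alpha)x}$.

Let $l$ increase from $l_0$ to $L$ during $[0,t_1]$ and then stay constant. For $\theta\ge2\alpha$,

$$\int_0^{t_1}n\le Ce^{\theta^2t_1-(\theta-\alpha)l_0/2},\qquad\int_{t_1}^Tn\le Ce^{\theta^2T-(\theta-\alpha)(L-l_0)}.$$

In the first bound, take $\theta=t_1^{-1/2}$ with $t_1$ sufficiently small. In the second, take $\theta=(L-l_0)/(2T)$. For large $L$ we obtain $\int_0^Tn\le e^{-L^2/(5T)}$, while $\|(z-z^\circ)(T)\|_\infty\ge\alpha/2$.

(b) The inverse of (13) maps $P(\cdot,l)$ to $Q(\cdot,l)$, so the noise enters (14) as the source $Q(x,l)n(t)$. The maximum principle gives $\|w\|_\infty\le\max|Q|\,\|n\|_{L^1}$, also when $g>0$. By Section III-C, $\max|Q|$ is bounded by a polynomial in $L$. By (16), $\|\tilde u\|_\infty\le(1+CLh(L))\|w\|_\infty$. Finally, $\ln h(L)\le L\max\{\sigma,\sqrt{V(L)}\}$. ∎

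## VI. NUMERICAL EXAMPLE

We evaluate (12) for $a=10^{-8}$ m/s, $g=5\times10^{-7}$ s$^{-1}$ and $\lambda=0.05$ s$^{-1}$, as in [1]. We take $D=10^{-11}$ m$^2$/s, a typical value for a protein in cytoplasm and smaller than the one tabulated there. Then $v_*\approx1.41$ µm/s.

| Asymptotic speed $v$ (µm/s) | 0 | 0.5 | 1.0 | $\ge v_*$ |
|---|---|---|---|---|
| Rate with constant damping (s$^{-1}$) | 0.050 | 0.021 | 0.0043 | $5\times10^{-7}$ |

The time constant rises from 20 seconds to about 23 days. Any damping that satisfies Assumption 1 and (10), with $\lambda(0)=0.05$ s$^{-1}$, keeps it below 20 seconds for every history. Real axons are finite, and for them the content of Theorem 1(b) is that neither the rate nor the overshoot depends on the final length or the growth speed.

## VII. CONCLUSIONS

A growing axon can outrun a backstepping observer with constant damping, and the critical speed is $\sqrt{a^2+4D\lambda}$. Among the designs of Assumption 1, no axon can outrun the observer exactly when $\int_0^\infty\lambda^{-1/2}dx<\infty$. For those designs, the maximum-norm estimate needs no bound on length or speed. The $\mathcal H_1$ estimate needs only a retraction condition, which nonnegative solutions satisfy automatically.

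We have not treated noise in the length measurement, or output feedback along an unbounded reference length. It also remains open whether the logarithmic gap in Theorem 4 can be closed by a gain that depends only on position and current length.
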